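\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{K(\rho;\nu)}
\newcommand{\Rpsi}{\widehat{R}_{\psi}}
\newcommand{\Gpsi}{\widehat{G}_{\rho,\psi}}
\newcommand{\nustar}{\nu_{n}^{\ast}(\HH)}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\textbf{A heavy-tailed PAC-Bayes bound without concentration}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a proof, a few lines long, of Holland's PAC-Bayesian risk bound for heavy-tailed losses. It uses only Jensen's inequality and $\log x\le x-1$, and it shows that the bound holds for every sample, without a third moment and with a smaller remainder. The published bound contains an explicit constant that can be negative. Our proof covers all parameters for which this constant is non-negative, and we show that the published statement is false for all the others.
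\end{abstract}

\section{Introduction}\label{sec:intro}

Since the late 1990s, PAC-Bayesian inequalities have been a standard way to bound the risk of randomized predictors \citep{mcallester1999}. They compare the risk with an empirical estimate, simultaneously for all ``posterior'' distributions on the model, at the price of the relative entropy from a fixed ``prior.'' The usual proof changes measure from posterior to prior, applies Markov's inequality, and then estimates an exponential moment over the sample \citep{begin2016}.

Heavy tails make the last step delicate. \citet{alquier2018} avoid exponential moments, and pay with a polynomial dependence on the confidence level. \citet{holland2019} states a bound with logarithmic dependence under three moments, using a truncated risk estimator modeled on that of \citet{catoni2017}; see \citep[Section 5.2.3]{alquier2024} for an exposition. His bound contains a ratio $\nustar$ of two exponential moments under the prior, which is left unestimated. The proof constructs an unnormalized prior, applies Markov's inequality, controls the truncation bias by the inequalities of Chebyshev and H\"older, and integrates a Hoeffding tail bound. Later bounds of \citet{haddouche2023}, \citet{chugg2023} and \citet{rodriguez2024} need only second moments and contain no such ratio. They supply the shortest earlier route to Holland's inequality that we know, which is again a concentration argument.

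In this work we show that Holland's inequality needs no concentration argument. Its proof spends nearly all its effort on the denominator of $\nustar$, but Jensen's inequality already bounds that denominator by a small power of the numerator. The tools are classical, though we have not seen this observation made before. Section \ref{sec:bg} recalls the statement and the earlier route. Section \ref{sec:ineq} proves the one inequality we need. Section \ref{sec:bounds} deduces the theorem and determines exactly when its published form is true. The appendix treats an explicit formula for the remainder, and is not used in the main proof.

\section{PAC-Bayesian theory based on concentration}\label{sec:bg}

Let $z_1,\ldots,z_n$ be independent with distribution $\mu$, and write $\E_n$ for expectation over this sample. Let $l(h;z)\ge0$ be a jointly measurable loss, with $h$ ranging over a model $\HH$. The risk and the empirical risk are $R(h)=\E_\mu l(h;z)$ and $\widehat R(h)=n^{-1}\sum_i l(h;z_i)$. Fix a prior $\nu$ on $\HH$. For a posterior $\rho$, put $G_\rho=\E_\rho R$ and $\KL=\E_\rho\log(d\rho/d\nu)$, with $\KL=\infty$ unless $\rho\ll\nu$. Throughout, $\delta\in(0,1)$, $L=\log(\delta^{-1})$, and $0<M_2<\infty$.

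Holland's estimator is built from the function of \citet{catoni2017}, which on $[0,\infty)$ is
\[
\psi(u)=\begin{cases}u-u^3/6,&0\le u\le\sqrt2,\\ 2\sqrt2/3,&u>\sqrt2.\end{cases}
\]
With the scale $s=\sqrt{nM_2/(2L)}$, define
\[
\Rpsi(h)=\frac sn\sum_{i=1}^n\psi\left(\frac{l(h;z_i)}{s}\right),\qquad
\Gpsi=\E_\rho\Rpsi,\qquad
\nustar=\frac{\E_\nu\exp(\sqrt n(R-\Rpsi))}{\E_\nu\exp(R-\Rpsi)},
\]
and abbreviate
\[
C=\frac{\log(8\pi M_2\delta^{-2})}{2}+M_2 .
\]
We call the published theorem a claim, since it will turn out to require $C\ge0$.\footnote{Numbering follows the arXiv version of \citep{holland2019}. Its Theorem 9 prints ``no greater than $1-\delta$,'' a misprint, as its section 2 and its proof make clear. The $O(1/n)$ term refers to $n\to\infty$ with $\delta$ and the moment bounds fixed.}

\begin{claim}[{PAC-Bayes under three moments \citep[Theorem 9]{holland2019}}]\label{claim:holland}
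Assume that, for all $h\in\HH$,
\begin{enumerate}
\item $\E_\mu l(h;z)^2\le M_2$ and $\E_\mu l(h;z)^3\le M_3<\infty$;
\item $R(h)\le\sqrt{nM_2/(4L)}$;
\item $\delta\le e^{-1/9}$.
\end{enumerate}
Then with probability at least $1-\delta$, every posterior $\rho$ satisfies
\begin{equation}\label{eq:holland}
G_\rho\le\Gpsi+\frac{\KL+C+\nustar-1}{\sqrt n}+O\left(\frac1n\right).
\end{equation}
\end{claim}

For comparison, here is the route to \eqref{eq:holland} that later work provides. It starts from a special case of \citep[Corollary 4.10]{chugg2023}.

\begin{thm}[PAC-Bayes under two moments \citep{chugg2023}]\label{thm:known}
Assume $\E_\mu l(h;z)^2\le M_2$ for all $h$. With probability at least $1-\delta$, every $\rho$ satisfies
\[
G_\rho\le\E_\rho\widehat R+\frac{\KL+L+M_2/2}{\sqrt n}.
\]
\end{thm}

\noindent Indeed, as in \citet{maurer2003}, independence and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\E_n\exp(\sqrt n(R-\widehat R))\le e^{M_2/2}$. One then applies Tonelli's theorem, Markov's inequality, and the change of measure \eqref{eq:com} below. To pass to $\Rpsi$, note that $u-u^3/6\le\psi(u)\le u$ for $u\ge0$, whence
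\begin{equation}\label{eq:bias}
0\le R-\E_n\Rpsi\le\frac{M_3}{6s^2}=\frac{M_3L}{3M_2n}.
\end{equation}
Theorem \ref{thm:known}, applied to the loss $s\psi(l/s)$, thus gives with probability at least $1-\delta$
\begin{equation}\label{eq:standard}
G_\rho\le\Gpsi+\frac{\KL+L+M_2/2}{\sqrt n}+\frac{M_3L}{3M_2n}.
\end{equation}
Since $\nustar>0$, this implies \eqref{eq:holland} whenever $C-1\ge L+M_2/2$, for instance when $M_2\ge1/4$.

Of these steps, our proof keeps only the change of measure. It has no moment generating function over the sample, no exchange of integrals, no Markov inequality and no bias estimate, and it does not use independence.

\section{An inequality using two exponential moments}\label{sec:ineq}

\paragraph{Notation}
No sample appears in this section. Let $X$ be a bounded measurable function on $\HH$, let $c\ge1$, and put
\[
Z=\E_\nu e^{cX},\qquad W=\E_\nu e^{X},\qquad T=Z/W .
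\]

\paragraph{Change of measure}
We recall the classical inequality of \citet{donsker1975} and \citet{csiszar1975}, with its usual proof. If $\KL<\infty$ and $f=d\rho/d\nu$, then Jensen's inequality gives
\begin{equation}\label{eq:com}
c\,\E_\rho X-\KL=\E_\rho\log\frac{e^{cX}}{f}\le\log\int_{\{f>0\}}e^{cX}\,d\nu\le\log Z .
\end{equation}
If $\KL=\infty$, the outer inequality is trivial.

\paragraph{Bounding the numerator by the ratio}
The following lemma takes the place of all the probabilistic estimates.

\begin{lem}\label{lem:ratio}
If $c>1$, then $\log Z\le T-1+(c-1)^{-2}$.
\end{lem}
\begin{proof}
Jensen's inequality gives $W\le Z^{1/c}$. Hence $T\ge Z^{1/b}$, where $b=c/(c-1)$. Using $\log x\le x-1$ twice,
\[
\log Z\le b\log T=b\log\frac Tb+b\log b\le(T-b)+b(b-1)=T-1+(b-1)^2 .
\]
Finally, $b-1=1/(c-1)$.
\end{proof}

\section{PAC-Bayesian bounds for arbitrary samples}\label{sec:bounds}

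Assume $\E_\mu l(h;z)^2\le M_2$ for all $h$, fix any sample, and take $X=R-\Rpsi$ and $c=\sqrt n$. Then $T=\nustar$ and $\E_\rho X=G_\rho-\Gpsi$. Since $0\le R\le\sqrt{M_2}$ and $0\le\Rpsi\le s$, we have $-s\le X\le\sqrt{M_2}$.

\paragraph{A motivating special case}
Unless $M_2$ is small, even Lemma \ref{lem:ratio} is unnecessary, because
\begin{equation}\label{eq:crude}
\log Z=\log T+\log W\le T-1+\log W\le T-1+\sqrt{M_2}.
\end{equation}
If $M_2\ge1/16$ and $\delta\le e^{-1/9}$, then $M_2-\sqrt{M_2}\ge-1/4$ gives
\begin{equation}\label{eq:numeric}
C-\sqrt{M_2}\ge\frac19+\frac12\log\frac\pi2-\frac14>0 .
\end{equation}
In this case \eqref{eq:com} and \eqref{eq:crude} already prove \eqref{eq:holland}, for every sample and with remainder zero. The first inequality in \eqref{eq:crude}, combined with \eqref{eq:com}, is Holland's modified change of measure, obtained here without an auxiliary measure.

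\paragraph{General case}
Lemma \ref{lem:ratio} removes the restriction on $M_2$.

\begin{thm}\label{thm:main}
Assume only that $\E_\mu l(h;z)^2\le M_2$ for all $h\in\HH$. Put $\varepsilon_1=\sqrt{M_2}$, and $\varepsilon_n=\min\{\sqrt{M_2},(\sqrt n-1)^{-2}\}$ for $n\ge2$. Then for every $n\ge1$, every sample and every posterior $\rho$,
\begin{equation}\label{eq:main}
G_\rho\le\Gpsi+\frac{\KL+\nustar-1+\varepsilon_n}{\sqrt n}.
\end{equation}
In particular, whenever $C\ge0$, the bound \eqref{eq:holland} holds with probability one and with remainder $\varepsilon_n/\sqrt n=O(n^{-3/2})$. If $C\ge\varepsilon_n$, it holds with remainder zero.
\end{thm}

\begin{rmk}
The theorem stays true if $\Rpsi$ is replaced everywhere by any bounded measurable function $\HH\to[0,\infty)$, even zero. Thus \eqref{eq:holland} says nothing about the accuracy of the estimator until one bounds $\nustar$, which depends on the unknown risk. The estimator does have a computable guarantee, namely \eqref{eq:standard}. The right-hand sides of \eqref{eq:holland}, \eqref{eq:standard} and \eqref{eq:main} depend on $\rho$ in the same way, so all three lead to Holland's robust Gibbs posterior, $d\rho/d\nu\propto\exp(-\sqrt n\Rpsi)$.
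\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:com}, followed by the better of \eqref{eq:crude} and (for $n\ge2$) Lemma \ref{lem:ratio},
\[
\sqrt n\,(G_\rho-\Gpsi)-\KL\le\log Z\le\nustar-1+\varepsilon_n .
\]
This is \eqref{eq:main}. The other assertions follow on comparing it with \eqref{eq:holland}.
\end{proof}

The condition $C\ge0$ does not appear in \citep{holland2019}, and it fails for example at $M_2=10^{-3}$, $\delta=1/2$. No proof can do without it.

\begin{prop}[Exact range of validity]\label{prop:sharp}
Fix $M_2>0$ and $\delta\le e^{-1/9}$. Claim \ref{claim:holland} is true for these parameters if and only if $C\ge0$.
\end{prop}
\begin{proof}
Theorem \ref{thm:main} gives sufficiency. For necessity, take the constant loss $l\equiv\sqrt{M_2}$ and $n\ge4L$. All three assumptions hold, with $M_3=M_2^{3/2}$. Since $\sqrt{M_2}/s<\sqrt2$, every sample gives
\[
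X\equiv\frac{M_2^{3/2}}{6s^2}=\frac{L\sqrt{M_2}}{3n},\qquad \nustar=e^{(\sqrt n-1)X}\to1 .
\]
Set $\rho=\nu$ in \eqref{eq:holland}, multiply by $\sqrt n$, and let $n\to\infty$. The result is $0\le C$.
\end{proof}

\begin{rmk}[Comparison with the original proof]\label{rmk:gap}
Let $U=\E_n\Rpsi-\Rpsi$. The argument in \citep{holland2019} uses Hoeffding's upper tail bound for $U$ at negative as well as positive thresholds, and arrives at $\log\E_ne^{U}\le C-L$. As $U$ is centered, the left-hand side is non-negative, so this estimate can hold only when $C\ge L$. This is the source of the discrepancy.
\end{rmk}

\begin{rmk}[The explicit remainder]\label{rmk:explicit}
In a remark following his theorem \citep[Remark 11]{holland2019}, Holland identifies the $O(1/n)$ term as
\begin{equation}\label{eq:rn}
r_n=\frac1n\left(2\sqrt{VL}+\frac{M_3L}{3M_2\sqrt n}\right),\qquad V\ge\sup_h\var_\mu l(h;z).
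\end{equation}
Theorem \ref{thm:main} improves this to zero when $C\ge\varepsilon_n$. That covers all $n$ if $M_2\ge1/16$, and all large $n$ if $C>0$. For completeness, Proposition \ref{prop:explicit} recovers \eqref{eq:rn} for all $n$ whenever $C\ge L$, and hence wherever the original estimate in Remark \ref{rmk:gap} can hold. We do not assert the particular formula \eqref{eq:rn} when $0\le C<\min\{L,\varepsilon_n\}$. Remark \ref{rmk:fail} shows that it can fail there.
\end{rmk}

\section{Conclusions}

Holland's bound is true exactly when its constant $C$ is non-negative, and it then follows for every sample from two applications of Jensen's inequality and $\log x\le x-1$. The third moment, the additional bound on the risk, independence and the shape of the truncation play no part. Concentration is needed only to replace $\nustar$ by a known quantity, as in \eqref{eq:standard}.

\appendix

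\section{Technical appendix}

\subsection{Additional proofs}

\paragraph{Recovering the explicit remainder}
For small $M_2$ we follow Holland's split into bias and fluctuation, with shorter estimates for both parts.

\begin{prop}\label{prop:explicit}
Under the assumptions of Claim \ref{claim:holland}, with probability at least $1-\delta$, every $\rho$ satisfies
\[
G_\rho\le\Gpsi+\frac{\KL+\max\{C,L\}+\nustar-1}{\sqrt n}+r_n .
\]
\end{prop}
\begin{proof}
By \eqref{eq:numeric} and Theorem \ref{thm:main}, we may assume $M_2<1/16$. Fix $h$, and let $v=\var_\mu l(h;z)\le\min\{V,1/16\}$. The centered variable $U=\E_n\Rpsi-\Rpsi$ satisfies $U\le R\le1$. Since $\psi$ is $1$-Lipschitz, $\E_nU^2\le v/n$. From $e^u\le1+u+u^2$ for $u\le1$, and from $L\ge1/9$, we get
\[
\log\E_ne^U\le\frac vn\le\frac14\sqrt{\frac Vn}\le2\sqrt{\frac{VL}{n}} .
\]
Adding \eqref{eq:bias} gives $\log\E_ne^{X(h)}\le\sqrt n\,r_n$ for every $h$. By Tonelli's theorem and Markov's inequality, $\log W\le L+\sqrt n\,r_n$ with probability at least $1-\delta$. This event does not depend on $\rho$. On it, combine \eqref{eq:com} with the first inequality in \eqref{eq:crude}.
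\end{proof}

\begin{rmk}\label{rmk:fail}
For every $n$, the bound \eqref{eq:holland} with the particular remainder $r_n$ can fail at $C=0$. Choose $\delta$ so small that
\[
1/n-2\delta>2\sqrt{2\delta L/n},
\]
and then choose $M_2$ so that $C=0$. Let $\HH$ be a single point, whose loss is $0$ with probability $2\delta$ and $a$ otherwise. For small $a>0$ the three assumptions hold, and we may take $M_3=a^3$ and $V=2\delta a^2$. Since $|X|\le a$, we have $\nustar-1=(\sqrt n-1)X+O(a^2)$ as $a\to0$. The bound would therefore say
\[
X\le2a\sqrt{2\delta L/n}+O(a^2).
\]
But with probability $2\delta$ the first loss is zero, and then $X\ge a(1-2\delta)-a(n-1)/n=a(1/n-2\delta)$. For small $a$, the bound thus fails with probability greater than $\delta$.
\end{rmk}

\end{document}
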